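# Near-Optimal Communication Bounds for Correlated Equilibria in General Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits two players, each knowing only her own losses, must exchange to reach an accurate correlated equilibrium of an $n\times n$ game. For every fixed $\gamma>0$ and $\varepsilon=n^{-\gamma}$, the answer is $\min\{n/\varepsilon^2,n^2\}$, up to a factor $n^{o(1)}$. In particular, accuracy $n^{-1/2}$ already requires $n^{2-o(1)}$ bits, so the players can do essentially no better than to exchange their matrices. The best previous lower bound at inverse-polynomial accuracy was $\Omega(n)$ [GK18]. Our bound is unconditional, covers randomized protocols, and holds even if the players only need to sample one action profile. It follows that no-swap-regret learning at the classical $1/\sqrt T$ rate is nearly optimal per bit for $n^{-1/2}\le\varepsilon\le n^{-\Omega(1)}$: the $\tilde O(1/T)$ rates of optimistic learning cannot be turned into a polynomial saving in communication.

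## 1 Introduction

A central reason to study no-regret learning in games is that it reaches equilibrium without anyone learning the whole game. If all players have small external regret, the average play is close to a coarse correlated equilibrium. If they have small swap regret, it is close to a correlated equilibrium (CE). With $n$ actions per player, the algorithm of Blum and Mansour [BM07] has swap regret $O(\sqrt{nT\log n})$ over $T$ rounds, and the players need only announce one sampled action each per round. Two players can therefore find an $\varepsilon$-CE with $\tilde O(n/\varepsilon^2)$ bits.

Self-play admits much faster rates. Daskalakis, Fishelson and Golowich [DFG21] proved that Optimistic Hedge has polylogarithmic regret in all general-sum games. This was extended to swap regret [ADF+22, AFK+22], and the dependence on $T$ has now been removed entirely [LFO26, ALM26, SP26, Mai26, HL26]. These dynamics use fewer rounds at high accuracy, but each round delivers a whole vector of $n$ expected losses. It has remained unclear whether they, or any other method, reduce the *information* that the players must exchange. Could acceleration and sparsification together give $\tilde O(n/\varepsilon)$ bits, or even $\tilde O(n\log(1/\varepsilon))$?

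Communication was proposed as the measure of uncoupled dynamics in [CS04, HM10], and the communication complexity of two-player CE has been raised repeatedly [GK18, GR18, Bab20]. For constant $\varepsilon$ it is polylogarithmic [PR24, DDFG24]. For polynomially small $\varepsilon$, the known bounds left the whole range between $n$ and $n^2$ open. There is a barrier at $n$: a rounded Nash equilibrium is an $\varepsilon$-CE that takes $\tilde O(n)$ bits to write down and that each player can check alone. So neither output size nor nondeterministic complexity can give a polynomially larger bound. We close the gap.

| Equilibrium | Accuracy | Lower bound | Upper bound |
|---|---|---|---|
| Nash | small constant | $n^{2-o(1)}$ [GR18] | $O(n^2)$ |
| Correlated | constant | | $\operatorname{polylog} n$ [PR24, DDFG24] |
| Correlated | $1/\operatorname{poly}(n)$ | $\Omega(n)$ [GK18] | $\tilde O(n^2)$ |
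| Correlated | $n^{-1/2}\le\varepsilon\le n^{-\Omega(1)}$ | $n^{1-o(1)}/\varepsilon^2$ **(Theorem 3.1)** | $\tilde O(n/\varepsilon^2)$ [BM07] |
| Correlated | $\varepsilon\le n^{-1/2}$, or exact | $n^{2-o(1)}$ **(Theorem 3.1)** | $\tilde O(n^2)$ |

*Table 1: Randomized communication in $n\times n$ games with $O(\log n)$-bit losses.*

**Theorem 1.1** (Abbreviated version of Theorem 3.1). *For each fixed $\gamma>0$, the randomized communication complexity of an $n^{-\gamma}$-CE in $n\times n$ games is $n^{\min\{1+2\gamma,\,2\}\pm o(1)}$.*

Thus, although correlated equilibria form a convex set and can be computed by linear programming, at high accuracy they require essentially as much communication as Nash equilibria.

### 1.1 Related work

The closest results are the $\Omega(n)$ bound of Ganor and Karthik [GK18] and the bounds for Nash equilibrium of Babichenko and Rubinstein [BR17] and Göös and Rubinstein [GR18]. The last two lift a hard path-following problem from queries to communication, as we do. They encode a point of the path in independent mixed strategies, which a correlated equilibrium does not provide. Recent work proves computational hardness of CE in succinct games [ADF+26] and settles the support size of approximate CE [SJFR26].

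We borrow several ideas. Generalized matching pennies is the standard way to let two players simulate many [DGP09]. Adding the players' incentive constraints goes back to [HS89, Mye97], and moving every recommendation toward a common optimum is the argument of Neyman [Ney97]. Imitation with a weak drift also appears in [ADF+26]. Our hard function is a secret-shared version of Sink-of-Verifiable-Line [AKV04, BPR15]. We use the sum-check protocol [LFKN92] for inner products, as in [AW09], and its soundness under merely local consistency is in the spirit of no-signaling proofs [KRR14]. The only results used without proof in the lower bound are Facts 2.1 and 2.2.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta(S)$ for the distributions on a finite set $S$. Logarithms are in base 2. Constants in $O(\cdot)$ are absolute, while those in $O_d(\cdot)$ may depend on $d$.

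**Correlated equilibria and swap regret.** Alice and Bob have loss matrices $L_A,L_B\in[0,1]^{n\times n}$. A distribution $\nu$ on action pairs is an *$\varepsilon$-CE* if
$$\mathbb E_{(a,b)\sim\nu}[L_A(a,b)-L_A(\psi(a),b)]\le\varepsilon\quad\text{for all }\psi:[n]\to[n],$$
and likewise for Bob. By averaging, the same holds for randomized maps $\psi$. Given mixed strategies $x^{(t)},y^{(t)}$ for $t\in[T]$, Alice's *swap regret* is $\max_\psi\sum_t\mathbb E_{a\sim x^{(t)},b\sim y^{(t)}}[L_A(a,b)-L_A(\psi(a),b)]$.

**Communication.** Alice knows only $L_A$ and Bob only $L_B$. They have public randomness and unlimited computing power. A protocol *finds* an $\varepsilon$-CE if, with probability at least $2/3$, both players output the same $\varepsilon$-CE. It *samples* an $\varepsilon$-CE if each player outputs one action and the joint law of the pair is an $\varepsilon$-CE.

**Query complexity.** Let $f$ be a partial Boolean function, and let $\mathrm R_\delta(f)$ be its randomized query complexity with error $\delta$. A *sabotaged input* is a string over $\{0,1,*\}$ that can be completed both to a $0$-input and to a $1$-input. The *sabotage complexity* $\mathrm{RS}(f)$ is the least worst-case expected number of queries with which a randomized algorithm always finds a $*$ in a sabotaged input. The composition $f\circ g$ applies $g$ to disjoint blocks and then applies $f$. It is defined when all these values are.

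**Fact 2.1** ([BK18]). *For partial Boolean functions, $\mathrm{RS}(f\circ g)\ge \mathrm{RS}(f)\,\mathrm{RS}(g)$ and $\mathrm R_\delta(f)\ge(1-2\delta)\mathrm{RS}(f)$.*

Let $\mathrm{IP}_m(x,y)$ be the inner product modulo 2 of Alice's $x\in\{0,1\}^m$ and Bob's $y\in\{0,1\}^m$.

**Fact 2.2** ([CFK+21]). *There is a constant $c$ such that, for every partial Boolean function $F$ on $r\ge2$ bits and every $m\ge c\log r$, computing $F\circ\mathrm{IP}_m$ with error $1/3$ requires $\Omega\big(m(\mathrm R_{2/5}(F)-O(1))\big)$ bits of communication.*

## 3 Results

**Theorem 3.1** (Formal version of Theorem 1.1). *Fix $\gamma,\delta>0$. For all sufficiently large $n$, every protocol that finds or samples an $n^{-\gamma}$-CE in all $n\times n$ games with losses in $\{0,1/n,\dots,1\}$ uses at least*
$$n^{\min\{1+2\gamma,\,2\}-\delta}$$
*bits. Conversely, for every $\varepsilon\in(0,1/2]$, an $\varepsilon$-CE of any $n\times n$ game can be found, and sampled, with $O(\min\{n\varepsilon^{-2}\log^2n,\ n^2\log(1/\varepsilon)\})$ bits.*

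The lower bound applies in particular to exact CE. It also limits learning when the players observe only sampled actions, or any other short messages.

**Corollary 3.2.** *Fix $1\le c<2$ and let $T=\lceil n^c\rceil$. Consider any randomized dynamics in which each player knows her own loss matrix and the players exchange $n^{o(1)}$ bits per round. In some $n\times n$ game, one of the players has expected swap regret at least $n^{-o(1)}\sqrt{nT}$.*

Over these horizons, self-play with short messages is therefore no better than the adversarial guarantee of [BM07], up to a factor $n^{o(1)}$.

## 4 Proof overview

We construct a game in which every approximate CE reveals $F\circ\mathrm{IP}_m$. Here $m\approx\varepsilon^{-2}$, and $F$ is a partial function on at most $n$ bits that needs nearly $n$ queries. Fact 2.2 then gives a lower bound of nearly $nm$.

The difficulty is that an action has only $\log n$ bits. It can name one input bit of $F$ and hold very little else. We therefore take $F$ to be the $h$-fold composition of a constant-size function $f$. An action will name one node of the composition tree and hold a belief about that node's children. This section states the four tools that we need. Their proofs and the full construction are in the appendices.

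### 4.1 Team games

In a *team game*, each side has $M$ agents. Alice's agent $i$ has action set $S_i$ and loss $\sum_j\ell^A_{ij}(a_i,b_j)$. Bob's agent $j$ has action set $S'_j$ and loss $\sum_i\ell^B_{ij}(a_i,b_j)$.

A CE of a small bimatrix game does not give a joint law for all the agents. It gives only a nonnegative measure $\mu_{ij}$ on $S_i\times S'_j$ for each opposing pair. For a function of $(a_i,b_j)$, we write $\mathbb E$ for its integral against $\mu_{ij}$, and we extend $\mathbb E$ linearly to sums over pairs. We use $\Pr$ for the integral of an indicator. For a randomized map $\psi:S_{i'}\to S_i$, let
$$\mathrm{Loss}_i(i',\psi)=\sum_j\mathbb E\,\ell^A_{ij}(\psi(a_{i'}),b_j),\qquad \mathrm{Loss}_i=\mathrm{Loss}_i(i,\mathrm{id}).$$

The measures form a *$\xi$-equilibrium* if the following conditions hold for Alice's agents, and symmetrically for Bob's.

- **Consistency.** Each agent $i$ has a *law* $\mu_i\in\Delta(S_i)$ within $\ell_1$-distance $\xi$ of the first marginal of every $\mu_{ij}$.
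- **Deviation.** For all $i$ and $\psi$, $\mathrm{Loss}_i\le\mathrm{Loss}_i(i,\psi)+\xi$.
- **Exchange.** For all $i\ne i'$ and all $\psi,\psi'$, $\mathrm{Loss}_i+\mathrm{Loss}_{i'}\le\mathrm{Loss}_i(i',\psi)+\mathrm{Loss}_{i'}(i,\psi')+\xi$.

The exchange condition says that two teammates cannot profit by trading recommendations. This is how we force information to pass between agents.

**Lemma 4.1.** *Let $\xi\in(0,1]$, and suppose all loss terms of a team game have absolute value at most $\Lambda$, where $\Lambda\ge1$. There is a bimatrix game with losses in $[0,1]$ such that:*

1. *Each player's actions are the disjoint union of her agents' actions and $M$ further actions. Her losses are determined by her own agents' loss terms and by $M,\Lambda,\xi$.*
2. *Every $\varepsilon$-CE $\nu$ with $\varepsilon\le2^{-13}\xi^2/(M^5\Lambda)$ induces a $\xi$-equilibrium, with $\nu(S_i)\ge1/(4M)$ and $\mu_i=\nu(\cdot\mid S_i)$.*

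### 4.2 A hard function whose errors are easy to expose

Fix $d\ge6$ and let $D=2^d$. An input $\omega$ is an array of words with $d$ rows and columns $0,\dots,D-1$. A word has four fields: a *checksum* of $d^2+4$ bits, a *position* of $d$ bits, a *pointer* of $d^2$ bits, and one *output* bit.

A *label* chooses one word from each row, so it can be stored in a pointer field. It covers $s_0=d(2d^2+d+5)$ of the $K=Ds_0$ input bits. The fields of a label are those of the XOR of its words. A label is *valid* if its checksum is zero.

Let $\Omega\subseteq\{0,1\}^K$ consist of the inputs with exactly $D$ valid labels $\lambda_0(\omega),\dots,\lambda_{D-1}(\omega)$, where:

- $\lambda_0$ chooses column $0$ in every row;
- $\lambda_r$ has position $r$;
- $\lambda_r$ points to $\lambda_{r+1}$ for $r<D-1$.

For $\omega\in\Omega$, let $f(\omega)$ be the output bit of $\lambda_{D-1}$, and set $\lambda_D(\omega)=f(\omega)$.

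**Lemma 4.2.** $\mathrm{RS}(f)\ge D/32$.

So $f$ needs nearly linearly many queries. Nevertheless, a few queries expose an error in any mistaken *belief* $X\in\Delta(\Omega)$. Let $\Phi$ be the family of events $\{\omega:\lambda_r(\omega)=\lambda\}$, over all $0\le r\le D$ and all possible values $\lambda$. Put
$$\|X-Y\|=\max_{E\in\Phi}|X(E)-Y(E)|,\qquad w_r(X)=\max_\lambda X\{\lambda_r=\lambda\}.$$

Given $X$, run a binary search starting from the interval $[0,D]$. At each of $d$ steps, probe the midpoint $r$. Keep the right half if $w_r(X)\ge3/4$, and the left half otherwise. Also count $r=0$ as an initial probe. At each probe $r$, select the most likely value of $\lambda_r$ under $X$, breaking ties in a fixed order. List the bit locations covered by these $d+1$ labels as
$$c_1(X),\dots,c_s(X)\in[K],\qquad s=(d+1)s_0=O(d^4).$$
Call $p\in[s]$ *stable at $Y$* if $c_p$ is constant on $\{X:\|X-Y\|\le1/20\}$.

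**Lemma 4.3.** *Let $Y\in\Delta(\Omega)$ and $\omega^*\in\Omega$. If $Y\{f=f(\omega^*)\}\le9/10$, then*
$$\sum_{p\text{ stable at }Y}Y\{\omega:\omega_{c_p(Y)}\ne\omega^*_{c_p(Y)}\}\ge\frac1{10}.$$

### 4.3 Agreement with few actions

To make the same queries, the two sides must hold nearly equal beliefs, except with polynomially small probability. A quadratic imitation loss would require too fine a grid of beliefs. We use a high power instead.

Let $k$ and $1/\kappa$ be positive integers, and set $G=16k^2/\kappa^4$. Let $\Delta_G$ be the set of empirical distributions of $G$ samples from $\Omega$. Define
$$\rho(X,Y)=\frac1{|\Phi|}\sum_{E\in\Phi}(X(E)-Y(E))^{2k}\in[0,1],\qquad\chi=\frac{\kappa^{2k}}{|\Phi|}.$$

**Lemma 4.4.** *Let $X,Y\in\Delta_G$ and $\omega^*\in\Omega$. Obtain $X^+$ from $X$ by replacing a uniformly random sample with $\omega^*$, and obtain $Y^+$ similarly. Then*
$$G\big(2\rho(X,Y)-\mathbb E\rho(X^+,Y)-\mathbb E\rho(X,Y^+)\big)\ge\chi\big(\mathbf 1[\|X-Y\|>\kappa]-|\Phi|\kappa^{2k}\big).$$

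Moving toward the truth thus costs the two sides almost nothing in total, and it is profitable whenever they disagree.

### 4.4 Reading an inner product at accuracy $m^{-1/2}$

Let $m=D^{h'}$ with $h'\ge1$. Let $\mathbb F$ be the field with $4D$ elements, and fix $I\subset\mathbb F$ of size $D$. Regard $x,y\in\{0,1\}^m$ as functions on $I^{h'}$. Let $\hat x,\hat y$ be their extensions to polynomials of degree less than $D$ in each variable. For $z\in\mathbb F^l$ with $0\le l\le h'$, define
$$S(z)=\sum_{z'\in I^{h'-l}}\hat x(z,z')\,\hat y(z,z').$$
The field has characteristic two, so $S(\emptyset)=\mathrm{IP}_m(x,y)$.

A *record* consists of a node $z\in\mathbb F^l$ and some data.

- If $l<h'$, the data is a univariate polynomial $g$ of degree at most $2D-2$. The record *claims* $\sum_{t\in I}g(t)$. The honest data is $g(t)=S(zt)$.
- If $l=h'$, the data is a pair $(\alpha,\beta)\in\mathbb F^2$. The record claims $\alpha\beta$. The honest data is $(\hat x(z),\hat y(z))$. The record *contradicts $y$* if $\beta\ne\hat y(z)$.

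The *honest distribution* chooses $l$ uniformly, then $z\in\mathbb F^l$ uniformly, and uses the honest data.

Associate with each record $b$ a real vector $\Psi(b)$ with the following coordinates, where $\zeta$ ranges over $\mathbb F$:

1. $\mathbf 1[\text{node}=\emptyset]$.
2. For each non-root node $zt$ and each $\zeta$: $\ \mathbf 1[\text{node}=zt,\ \text{claim}=\zeta]-|\mathbb F|^{-1}\mathbf 1[\text{node}=z,\ g(t)=\zeta]$.
3. For each $z\in\mathbb F^{h'}$ and each $\zeta$: $\ \mathbf 1[\text{node}=z,\ \alpha=\zeta]$.

Pad with zeros so that the dimension $N$ is a power of two. Then $N=O_d(4^{h'}m)$ and $\|\Psi(b)\|_1\le3$. Under the honest distribution, the coordinates of type 2 have mean zero. The mean of $\Psi$ therefore depends only on $x$. Call it $\bar\Psi(x)$, and note that $\|\bar\Psi(x)\|_1=2/(h'+1)\le1$.

**Lemma 4.5.** *Let $Q$ be a nonnegative measure on records and let $w\ge0$. Put $\Delta=\|\sum_bQ(b)\Psi(b)-w\bar\Psi(x)\|_1$. Then*
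$$Q\{\text{node}=\emptyset\}\ge\frac w{h'+1}-\Delta,$$
$$Q\{\text{node}=\emptyset,\ \text{claim}\ne\mathrm{IP}_m(x,y)\}\le2^{h'}\big(\Delta+Q\{b\text{ contradicts }y\}\big).$$

The rows of a Hadamard matrix detect an $\ell_1$ error with a loss of only a factor $\sqrt N$. This is the source of the relation $m\approx\varepsilon^{-2}$.

### 4.5 Downwards and upwards induction

Let $F$ be the $h$-fold composition of $f$. Each belief selects $s$ of the $K$ children of a node, so $O(s^h)$ agents suffice to follow all the selections.

A *downwards induction* uses exchanges to show that opposing agents attend to the same nodes. At the leaves, Lemma 4.5 gives them the correct inner products. An *upwards induction* then shows that correct outputs at the selected children force a correct output at the parent. Each level loses a factor $d^{O(1)}$ in size and accuracy, but gains a factor $2^d/32$ in hardness.

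**Proposition 4.6.** *There is an absolute constant $C$ such that the following holds for $d\ge6$, all $h$ sufficiently large in terms of $d$, and $1\le h'\le h$. From an input in the domain of $F\circ\mathrm{IP}_m$, Alice and Bob can construct their loss matrices without communication, with at most $d^{Ch}D^h$ actions each. There are a set $S_0$ of Alice's actions and a map $\mathrm{out}:S_0\to\{0,1\}$, both independent of the input, such that every $2d^{-Ch}m^{-1/2}$-CE $\nu$ satisfies*
$$\nu(S_0)\ge d^{-Ch},\qquad\nu\big(\mathrm{out}(a)=F\circ\mathrm{IP}_m\ \big|\ a\in S_0\big)\ge9/10.$$

## A Proofs for Section 4.1

*Proof of Lemma 4.1.* Give Alice's agents the indices $1,\dots,M$ and Bob's agents the indices $M+1,\dots,2M$. Give each player one dummy action for each of her unused indices in $[2M]$. Let $Z(a,b)$ be $1$ if the two actions have the same index, and $0$ otherwise.

Put $\delta=\xi/(256M^3\Lambda)$. For actions with indices $i,j$, define the raw losses
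$$Z(a,b)+\delta\ell^A_{ij}(a,b)\qquad\text{and}\qquad-Z(a,b)+\delta\ell^B_{ij}(a,b),$$
where the $\ell$ terms are zero if either action is a dummy. Normalize by $t\mapsto(t+2)/4$.

Let $\nu$ be an $\varepsilon$-CE. A swap gains at most $4\varepsilon$ in raw loss. In the zero-sum game $(Z,-Z)$ it therefore gains at most $\varepsilon'=4\varepsilon+2\delta\Lambda\le\xi/(64M^3)$.

Write $\nu(a,j)$ for the probability that Alice plays $a$ and Bob's index is $j$, and define $\nu(i,b)$ similarly. The best swaps in the zero-sum game give
$$\frac1{2M}-\varepsilon'\le\sum_b\max_i\nu(i,b)-\varepsilon'\le\mathbb E_\nu Z\le\sum_a\min_j\nu(a,j)+\varepsilon'\le\frac1{2M}+\varepsilon'.$$
Hence $\sum_a\big(\nu(a)/(2M)-\min_j\nu(a,j)\big)\le2\varepsilon'$. For each $a$, the numbers $\nu(a,j)-\nu(a)/(2M)$ sum to zero, so
$$\sum_{a,j}\Big|\nu(a,j)-\frac{\nu(a)}{2M}\Big|\le8M\varepsilon'.$$
The same argument with maxima gives this bound for Bob's actions. In particular, $|\nu(S_i)-1/(2M)|\le8M\varepsilon'$, so $\nu(S_i)\ge1/(4M)$.

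Let $\mu_{ij}$ be $4M^2$ times the restriction of $\nu$ to $S_i\times S'_j$. Its first marginal is within $32M^3\varepsilon'+16M^2\varepsilon'\le\xi$ of $\nu(\cdot\mid S_i)$. This proves consistency.

For an exchange between Alice's agents $i$ and $i'$, let $\sigma$ be the transposition of these two indices. Consider Alice's swap that applies $\psi$ on $S_{i'}$ and $\psi'$ on $S_i$. Consider also Bob's swap that interchanges his dummies $i$ and $i'$. Add the two incentive constraints.

At recommended indices $(i_0,j_0)$, the zero-sum losses of the two deviators are $\mathbf 1[\sigma(i_0)=j_0]$ and $-\mathbf 1[i_0=\sigma(j_0)]$. These cancel, as do the original zero-sum losses. Bob's swap changes none of his $\ell$ terms. What remains is $\delta/(4M^2)$ times the gain from the exchange. That gain is therefore at most $32M^2\varepsilon/\delta\le\xi$.

A deviation within $S_i$ leaves $Z$ unchanged and obeys the same bound. Bob's agents are treated symmetrically. ∎

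## B Proofs for Section 4.2

### B.1 Proof of Lemma 4.2

Choose independent uniform permutations $\pi_1,\dots,\pi_d$ of the columns, each fixing $0$. Plant the labels $\lambda_r=(\pi_1(r),\dots,\pi_d(r))$. Independently for each $r$, choose the words of $\lambda_r$ uniformly subject to their XOR being $(0,r,\lambda_{r+1},0)$, with a zero pointer when $r=D-1$. Finally, replace the output bit in the first word of $\lambda_{D-1}$ by $*$.

An unplanted label contains a nonempty proper subset of the words of some planted label, so its checksum is uniform. There are $2^{d^2}$ labels. Thus, with probability at least $15/16$, no unplanted label is valid, and we have a sabotaged input.

Consider the first $J=D/16$ queries of a deterministic algorithm under the unconditioned distribution. Let each query reveal a whole word, together with its *index*: the $r$ such that the word belongs to $\lambda_r$. Say that $r$ is *opened* once all its words have been queried. Stop, before revealing the word's contents, if a query has index $D-1$, or if it opens some $r\ge1$ while $r-1$ is unopened.

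Until we stop, the opened indices form a prefix $\{0,\dots,r_0-1\}$ with $r_0\le J/d$. Any $d-1$ words of a planted label are uniform and independent of the permutations. The last word reveals only the next label. Conditional on the history, the permutations are therefore uniform subject to the indices of the queried words and the value of $\lambda_{r_0}$.

Call a query *blind* if it is to a new word outside $\lambda_{r_0}$. At most $J+1$ values of each permutation are known, so a blind query returns any given index with conditional probability at most $1/(D-J-1)$.

Stopping requires either a blind query with index $D-1$, or $d$ blind queries with the same index. Its probability is at most
$$\frac J{D-J-1}+D\Big(\frac J{D-J-1}\Big)^d\le\frac1{14}+7^{-d}<\frac18.$$
So with probability at least $1/2$, the input is sabotaged and no $*$ is found within $J$ queries. Conditional on the input being sabotaged, every deterministic algorithm makes at least $J/2$ queries in expectation. Averaging gives the same bound for randomized algorithms. ∎

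### B.2 Proof of Lemma 4.3

The definition of $\Omega$ gives the following property for $r<D$:

$(\star)$ If $\omega,\omega'\in\Omega$ agree on the bits covered by $\lambda_r(\omega)$, then they have the same $\lambda_r$ and the same $\lambda_{r+1}$.

Suppose the sum in the lemma is less than $1/10$. Let $\mathcal U=\{X:\|X-Y\|\le1/20\}$. Consider a step at which all $X\in\mathcal U$ probe the same $r$, and suppose $w_r(Y)\ge0.7$.

The label $\lambda$ selected by $Y$ has probability at least $0.65$ throughout $\mathcal U$, so all its entries in the list are stable. By a union bound, more than $0.9$ of the mass of $Y$ agrees with $\omega^*$ on $\lambda$. Some such $\omega$ has $\lambda_r(\omega)=\lambda$, so $(\star)$ gives $\lambda_r(\omega^*)=\lambda$. Applying $(\star)$ again, now starting from $\omega^*$, yields
$$w_r(Y)>0.9,\qquad Y\{\lambda_{r+1}=\lambda_{r+1}(\omega^*)\}>0.9.\tag{1}$$

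At a common probe we thus have either $w_r(Y)<0.7$ or $w_r(Y)>0.9$. In both cases, all $X\in\mathcal U$ make the same comparison with $3/4$. By induction, all probes are common.

Let $[r,r+1]$ be the final interval. Its left endpoint is a probe with $w_r(Y)\ge3/4$, where for $r=0$ we use $w_0=1$. So (1) holds. If $r+1<D$, then $r+1$ was a probe with $w_{r+1}(Y)<3/4$, contradicting (1). Hence $r+1=D$, and (1) says that $Y\{f=f(\omega^*)\}>0.9$. ∎

## C Proofs for Sections 4.3 and 4.4

### C.1 Proof of Lemma 4.4

Fix $E\in\Phi$ and put $z=X(E)-Y(E)$. Each replacement changes $z$ by at most $1/G$. The two expected changes are
$$\frac{\mathbf 1_E(\omega^*)-X(E)}G\qquad\text{and}\qquad\frac{Y(E)-\mathbf 1_E(\omega^*)}G,$$
which sum to $-z/G$. By Taylor's theorem, the contribution of $E$ to the left side, before division by $|\Phi|$, is at least
$$2kz^{2k}-\frac{4k^2}G\big(|z|+1/G\big)^{2k-2}.$$

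Let $\bar z=\max\{|z|,\kappa^2\}$. Since $1/G\le\bar z/(16k^2)$, the subtracted term is at most $(\kappa^4/4)\cdot2\bar z^{2k-2}\le\bar z^{2k}/2$. The contribution is therefore at least $z^{2k}$ if $|z|\ge\kappa^2$, and at least $-\kappa^{4k}$ otherwise. If $\|X-Y\|>\kappa$, some event contributes at least $\kappa^{2k}$. Averaging over $\Phi$ proves the lemma. ∎

### C.2 Proof of Lemma 4.5

The first inequality follows from the coordinate of type 1.

Let $Q_l$ be the mass of records at nodes $z\in\mathbb F^l$ whose claim differs from $S(z)$. For $l<h'$, such a record has a polynomial different from the honest one. The two agree at no more than $2D-2$ of the $4D$ field elements. Hence
$$\frac{Q_l}2\le\sum_{z\in\mathbb F^l}\sum_{t\in\mathbb F}\frac{Q\{\text{node}=z,\ g(t)\ne S(zt)\}}{|\mathbb F|}\le Q_{l+1}+\Delta_l,$$
where $\Delta_l$ is the part of $\Delta$ contributed by the type 2 coordinates with $z\in\mathbb F^l$.

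A false claim at level $h'$ either contradicts $y$ or has $\alpha\ne\hat x(z)$. The mass of the latter records is at most the type 3 part of $\Delta$, because the corresponding coordinates of $\bar\Psi(x)$ vanish. Iterating over $l$ gives the stated bound on $Q_0$. ∎

## D Proofs for Section 4.5

### D.1 The game

For each leaf $u\in[K]^h$, Alice holds $x_u\in\{0,1\}^m$ and Bob holds $y_u\in\{0,1\}^m$. Let $\mathrm{val}(u)=\mathrm{IP}_m(x_u,y_u)$. For a shorter string $u$, put
$$\omega^u=(\mathrm{val}(uc))_{c\in[K]}\in\Omega,\qquad\mathrm{val}(u)=f(\omega^u).$$
The desired value is $\mathrm{val}(\emptyset)$.

**Parameters.** Set
$$H_j=2(h-j)+2,\quad\kappa=\frac1{20H_0},\quad\eta=10^{-4}(840s)^{-h},\quad\theta=\frac\eta s,\quad W=\frac{2^h}\eta.$$
Let $k$ be the least positive integer with $|\Phi|\kappa^{2k}\le\eta\theta$. Take $G,\rho,\chi$ from Section 4.3, and put
$$\xi=\eta^2\theta\chi/G,\qquad\eta_1=10^{h+1}\eta.$$

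**Tags.** A *tag* of length $j$ is a sequence $\tau=((u_1,t_1),\dots,(u_j,t_j))$ with $u_i\in[K]$ and integers $H_0\ge t_1\ge\dots\ge t_j\ge0$. Its *address* is $u_1\cdots u_j$ and its *margin* is $t_j$. The empty tag has margin $H_0$. We write $\tau^-$ for $\tau$ without its last entry.

Two tags of equal length are *close*, written $\tau\approx\tau'$, if both of the following hold:

- their margins differ by at most one;
- their addresses are equal, or one of the margins is zero.

Let $\sigma_p(X)$ be the largest $t\in\{0,\dots,H_0\}$ such that $c_p$ is constant on $\{X':\|X'-X\|\le t\kappa\}$. Thus $\sigma_p(X)=H_0$ when $p$ is stable at $X$. Define $\mathrm{ext}_p(\tau,X)$ by appending to $\tau$ the entry
$$\big(c_p(X),\ \min\{\text{margin of }\tau,\ \sigma_p(X)\}\big).$$

**Claim D.1.** *Suppose $\tau\approx\tau'$, and either their addresses differ or $\|X-Y\|\le\kappa$. Then $\mathrm{ext}_p(\tau,X)\approx\mathrm{ext}_p(\tau',Y)$.*

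*Proof.* If the addresses differ, one margin is zero and the other is at most one, and this persists after extension. Otherwise, the triangle inequality gives $|\sigma_p(X)-\sigma_p(Y)|\le1$, so the new margins differ by at most one. If moreover $c_p(X)\ne c_p(Y)$, then $\sigma_p(X)=0$. ∎

**Agents.** For each string $q\in[s]^j$ with $0\le j\le h$, Alice has a *tree agent* $A_q$ and Bob has a tree agent $B_q$. We use these symbols for their actions as well. Each action contains a tag $\tau(\cdot)$ of length $j$, and inherits that tag's address and margin.

- If $j<h$, then $A_q$ also holds a belief $X\in\Delta_G$, and $B_q$ holds a belief $Y\in\Delta_G$. We set $\mathrm{out}(A_q)=\mathbf 1[X\{f=1\}>1/2]$.
- If $j=h$, then $A_q$ also holds a bit $\mathrm{out}(A_q)$.

For each $q\in[s]^h$, Bob has a *prover* $P_q$, whose action is a record. Alice has a *verifier* $V_q$, whose action is a row, or the negative of a row, of a fixed $N\times N$ Hadamard matrix. Each side has $M\le3s^h$ agents.

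**Losses.** Each agent's loss is the sum of the applicable terms below.

1. *Tag penalties.* Let $\mathrm{pen}^A_\emptyset=\mathrm{pen}^B_\emptyset=0$. For $p\in[s]$, define
$$\begin{aligned}\mathrm{pen}^A_{qp}(\tau)&=2\,\mathrm{pen}^A_q(\tau^-)+\mathbf 1[\tau\not\approx\mathrm{ext}_p(B_q)],\\ \mathrm{pen}^B_{qp}(\tau)&=2\,\mathrm{pen}^B_q(\tau^-)+\mathbf 1[\tau\not\approx\tau(A_{qp})].\end{aligned}$$
Agent $A_q$ pays $\mathrm{pen}^A_q(\tau(A_q))$, and $B_q$ pays $\mathrm{pen}^B_q(\tau(B_q))$.

2. *Imitation.* For $|q|<h$, both $A_q$ and $B_q$ pay $\eta\rho(X,Y)$ if their addresses are equal.

3. *Feedback.* Let $|q|=j<h$, and let $B_q$ have address $u$ and belief $Y$. For each $p\in[s]$, call $A_{qp}$ *active* if its margin is at least $H_{j+1}$ and its address is $uc$ for some $c$. In that case, $B_q$ pays $\eta\chi\theta\cdot Y\{\omega_c\ne\mathrm{out}(A_{qp})\}$.

4. *Reading.* For $|q|=h$, agent $A_q$ pays $\eta$ if $P_q$ is a record at node $\emptyset$ whose claim differs from $\mathrm{out}(A_q)$.

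5. *Verification.* For $|q|=h$, let $u$ and $v$ be the addresses of $A_q$ and $B_q$. The verifier pays
$$W\sqrt N\,\big(\langle V_q,\bar\Psi(x_v)\rangle-\langle V_q,\Psi(P_q)\rangle\big).$$
The prover pays
$$W\sqrt N\,\langle V_q,\Psi(P_q)\rangle+W\cdot\mathbf 1[A_q\text{ has margin}\ge2,\ P_q\text{ contradicts }y_u].$$

Every summand involves the paying agent and just one opponent. So this is a team game, and we may take $\Lambda=3W\sqrt N$. Alice's losses depend only on the $x_u$, and Bob's only on the $y_u$.

Fix a $\xi$-equilibrium. Each pairwise measure has total mass at most $2$. All losses of tree agents are nonnegative. Under any deviation or exchange, a tree agent's expected tag penalty is at most $2^{h+1}$, and its other expected losses total at most $4\eta$.

Say that $A_q$ *errs* if its margin is at least $H_{|q|}$ and its output differs from the value of its address. Let $\mathrm{err}_q$ be the probability of this under the law of $A_q$. Also put
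$$\mathrm{mis}_q=\Pr[\tau(A_q)\not\approx\tau(B_q)],$$
and, for $|q|<h$,
$$\mathrm{far}_q=\Pr[A_q,B_q\text{ have equal addresses and }\|X-Y\|>\kappa].$$

### D.2 Downwards induction

Fix $q$ with $|q|<h$. Consider the deviation in which an agent with address $u$ replaces a random sample of its belief by $\omega^u$. This map depends on both players' inputs, which is allowed because the equilibrium conditions hold for all maps.

For $B_q$, the deviation decreases the $p$th feedback term by $(\eta\chi\theta/G)\,\Gamma_{qp}$, where
$$\Gamma_{qp}=Y\{\omega_c\ne\mathrm{out}(A_{qp})\}-\mathbf 1[\mathrm{val}(uc)\ne\mathrm{out}(A_{qp})]$$
if $A_{qp}$ is active with address $uc$, and $\Gamma_{qp}=0$ otherwise.

Add the deviation conditions of $A_q$ and $B_q$. When their addresses are equal they insert the same sample, so Lemma 4.4 gives
$$\frac{\eta\chi}G\Big(\mathrm{far}_q-2\eta\theta+\theta\sum_p\mathbb E\,\Gamma_{qp}\Big)\le2\xi.$$
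Equivalently, $\mathrm{far}_q+\theta\sum_p\mathbb E\,\Gamma_{qp}\le4\eta\theta$. Since $\mathrm{far}_q\ge0$ and $\mathbb E\,\Gamma_{qp}\ge-2$, we obtain
$$\mathrm{far}_q\le6\eta,\qquad\sum_p\mathbb E\,\Gamma_{qp}\le4\eta.\tag{2}$$

**Lemma D.2.** *For all $q$, $\mathrm{mis}_q\le\eta_1$. For $|q|<h$ and $p\in[s]$, $\Pr[\tau(A_{qp})\not\approx\mathrm{ext}_p(B_q)]\le\eta_1$.*

*Proof.* Let $\pi^A_q$ and $\pi^B_q$ be the expected tag penalties. The two quantities in the lemma are at most $\pi^B_q$ and $\pi^A_{qp}$, respectively.

Consider the exchange in which $A_{qp}$ plays the tag $\mathrm{ext}_p(A_q)$ and $A_q$ plays the tag $\tau(A_{qp})^-$. The other parts of their actions are fixed arbitrarily. By the recursion defining the penalties, the parent's new expected penalty is at most $\pi^A_{qp}/2$. By Claim D.1, the child's is at most $2\pi^A_q+\mathrm{mis}_q+\mathrm{far}_q$. Therefore
$$\pi^A_{qp}+\pi^A_q\le\tfrac12\pi^A_{qp}+2\pi^A_q+\mathrm{mis}_q+\mathrm{far}_q+8\eta+\xi,$$
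and so, by (2),
$$\pi^A_{qp}\le2\pi^A_q+2\pi^B_q+30\eta.$$

Apply the same exchange to $B_{qp}$ and $B_q$. The last term of the child's new penalty is $\Pr[\mathrm{ext}_p(B_q)\not\approx\tau(A_{qp})]\le\pi^A_{qp}$. Hence
$$\pi^B_{qp}\le2\pi^B_q+2\pi^A_{qp}+18\eta.$$

If $\Pi_j$ is the largest expected penalty at depth $j$, then $\Pi_0=0$ and $\Pi_{j+1}\le10\Pi_j+78\eta$. Thus $\Pi_j\le9\cdot10^j\eta\le\eta_1$. ∎

### D.3 The leaves

**Lemma D.3.** *If $|q|=h$, then $\mathrm{err}_q\le13\cdot4^h\eta_1$.*

*Proof.* For an action $a$ of $A_q$, let $Q_a$ and $Q'_a$ be row $a$ of the pairwise measures of $(A_q,P_q)$ and $(A_q,B_q)$, respectively. Write $v(b)$ for the address of an action $b$ of $B_q$, and define
$$R(a)=\sum_bQ_a(b)\Psi(b)-\sum_bQ'_a(b)\bar\Psi(x_{v(b)}).$$
If $a$ has address $u$ and margin at least $2$, let $\mathrm{con}(a)=Q_a\{b\text{ contradicts }y_u\}$. Otherwise let $\mathrm{con}(a)=0$. Finally, put
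$$J=\mathbb E\langle V_q,\Psi(P_q)\rangle-\mathbb E\langle V_q,\bar\Psi(x_{v(B_q)})\rangle.$$

First exchange $P_q$ with $B_q$. The prover draws from the honest distribution for the address recommended to $B_q$, and $B_q$ plays any fixed action. If the tags of $A_q$ and $B_q$ are close and $A_q$ has margin at least $2$, their addresses agree, so the prover pays no contradiction penalty. Thus
$$\sqrt N\,J+\sum_a\mathrm{con}(a)\le\mathrm{mis}_q+\frac{2^{h+1}+4\eta+\xi}W.$$

Next exchange $V_q$ with $A_q$. On recommendation $a$, the verifier plays the signed Hadamard row $e$ maximizing $\langle e,R(a)\rangle$, and $A_q$ plays any fixed action. By orthogonality of the rows, this maximum is at least $\|R(a)\|_2\ge\|R(a)\|_1/\sqrt N$. Thus
$$\sum_a\|R(a)\|_1\le\sqrt N\,J+\frac{2^{h+1}+4\eta+\xi}W.$$
Adding the two inequalities cancels $J$ and gives
$$\sum_a\big(\|R(a)\|_1+\mathrm{con}(a)\big)\le\mathrm{mis}_q+5\eta\le2\eta_1.\tag{3}$$

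Let $\mathcal E$ be the set of erring actions of $A_q$. They have margin at least $H_h=2$. For $a\in\mathcal E$ with address $u$, let $w(a)$ be the total mass of $Q'_a$, and put
$$\Delta(a)=\Big\|\sum_bQ_a(b)\Psi(b)-w(a)\bar\Psi(x_u)\Big\|_1.$$
Every tag close to $\tau(a)$ has address $u$, so $\Delta(a)\le\|R(a)\|_1+2Q'_a\{\tau(b)\not\approx\tau(a)\}$. By (3) and Lemma D.2,
$$\sum_{a\in\mathcal E}\big(\Delta(a)+\mathrm{con}(a)\big)\le4\eta_1.\tag{4}$$

Now let $A_q$ deviate by correcting its output on $\mathcal E$. Only its reading loss changes. The gain at $a$ is at least $\eta$ times
$$Q_a\{\text{node}=\emptyset\}-2Q_a\{\text{node}=\emptyset,\ \text{claim}\ne\mathrm{val}(u)\}.$$
The total gain is at most $\xi$. Lemma 4.5 and (4) therefore give
$$\frac1{h'+1}\sum_{a\in\mathcal E}w(a)\le\frac\xi\eta+(1+2^{h'+1})\cdot4\eta_1.$$
By consistency, $\mathrm{err}_q\le\xi+(h+1)(\eta+12\cdot2^h\eta_1)\le13\cdot4^h\eta_1$. ∎

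### D.4 Upwards induction

Let $e_j=\max_{|q|=j}\mathrm{err}_q$.

**Lemma D.4.** *For $j<h$, $e_j\le20s(e_{j+1}+\eta_1)$.*

*Proof.* Fix $q$ with $|q|=j$. Call an action of $B_q$ with address $u$ and belief $Y$ *bad* if its margin is at least $H_j-1$ and $Y\{f=\mathrm{val}(u)\}\le0.9$. Let $\mathrm{bad}_q$ be the probability of this under the law of $B_q$.

Suppose $A_q$ errs and the two tags are close. Then the addresses are equal, and $B_q$ has margin at least $H_j-1$. If also $\|X-Y\|\le\kappa$, then $Y\{f=\mathrm{val}(u)\}\le1/2+\kappa$, so $B_q$ is bad. By consistency,
$$\mathrm{err}_q\le\mathrm{bad}_q+\mathrm{mis}_q+\mathrm{far}_q+2\xi.\tag{5}$$

Define a function of the action of $B_q$ by
$$U_p=\mathbf 1[B_q\text{ is bad and }p\text{ is stable at }Y]\cdot Y\{\omega_{c_p(Y)}\ne\omega^u_{c_p(Y)}\}.$$
Lemma 4.3 gives $\sum_pU_p\ge\mathbf 1[B_q\text{ is bad}]/10$. We claim that for all actions of $A_{qp}$ and $B_q$,
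$$\Gamma_{qp}\ge U_p-\mathbf 1[\tau(A_{qp})\not\approx\mathrm{ext}_p(B_q)]-2\cdot\mathbf 1[A_{qp}\text{ errs}].\tag{6}$$

If $A_{qp}$ errs, (6) holds because $\Gamma_{qp}\ge-1$ and $U_p\le1$. Otherwise $\Gamma_{qp}\ge0$, so we need only consider the case where $U_p>0$ and the two tags in (6) are close. By stability, $\mathrm{ext}_p(B_q)$ then has margin at least $H_j-1$. Hence $A_{qp}$ has margin at least $H_j-2=H_{j+1}\ge2$, and its address is $u\,c_p(Y)$. It is active and its output is correct, so $\Gamma_{qp}=U_p$. This proves (6).

Integrate (6) and sum over $p$. Using (2), Lemma D.2 and consistency, we get
$$\frac{\mathrm{bad}_q}{10}\le4\eta+s\,(\eta_1+2e_{j+1}+3\xi).$$
Substitute this into (5) and use $\xi\le\eta\le\eta_1/100$. This gives $\mathrm{err}_q\le20s\,e_{j+1}+13s\,\eta_1$. ∎

*Proof of Proposition 4.6.* Lemma D.4 gives $e_j+\eta_1\le21s(e_{j+1}+\eta_1)$. Together with Lemma D.3,
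$$e_0\le(21s)^h\cdot14\cdot4^h\eta_1=140(840s)^h\eta<\frac1{10}.$$
Every action of $A_\emptyset$ has margin $H_0$. Its output therefore equals $\mathrm{val}(\emptyset)$ with probability at least $9/10$. Apply Lemma 4.1, and let $S_0$ be the action set of $A_\emptyset$. It remains to bound the parameters.

*Size.* We have $k=O_d(h)$ and $G=O_d(h^6)$, so $|\Delta_G|\le(G+1)^{|\Omega|}=h^{O_d(1)}$. Since margins are nonincreasing, there are at most $K^h2^{H_0+h}$ tags of any one length. There are $O_d((4D)^h)$ records and verifier actions. As $K=O(d^3D)$ and $M\le3s^h$, each player has at most $d^{O(h)}D^h$ actions once $h$ is large in terms of $d$. Also $\nu(S_0)\ge1/(4M)\ge d^{-O(h)}$.

*Accuracy.* The minimality of $k$ gives $1/\chi\le|\Phi|^2/(\kappa^2\eta\theta)$. Since $1/\eta=d^{O(h)}$, for large $h$ we have $1/\xi\le d^{O(h)}$ and $\Lambda\le d^{O(h)}\sqrt m$. Hence the accuracy $2^{-13}\xi^2/(M^5\Lambda)$ required by Lemma 4.1 is at least $d^{-O(h)}m^{-1/2}$. ∎

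### D.5 Completing the lower bound in Theorem 3.1

By monotonicity in the accuracy, assume $\gamma\le1/2$. Put $\beta=C(\log d)/d$, so that $d^C=D^\beta$. Fix $d$ large enough that $\beta<\gamma/2$. For large $n$, let
$$h=\Big\lfloor\frac{\log n}{(1+\beta)d}\Big\rfloor,\qquad h'=\lfloor2(\gamma-\beta)h\rfloor.$$
The game of Proposition 4.6 then has at most $n$ actions per player, and
$$d^{-Ch}m^{-1/2}\ge D^{-\gamma h}\ge n^{-\gamma}.$$

Duplicate actions until each player has exactly $n$, and round each loss to the nearest multiple of $1/n$. After merging duplicates, an $n^{-\gamma}$-CE of this game is an $(n^{-\gamma}+1/n)$-CE of the original game. So the proposition applies to it.

Given a protocol that finds such a CE, Alice computes the majority value of $\mathrm{out}$ conditional on $S_0$. Given a protocol that samples one, the players run it independently $\lceil10D^{\beta h}\rceil$ times, and Alice uses the first of her actions that lies in $S_0$. In either case, she can announce $F\circ\mathrm{IP}_m$ correctly with probability at least $2/3$.

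By Lemma 4.2 and Fact 2.1, $\mathrm R_{2/5}(F)\ge\frac15(D/32)^h$. The function $F$ has $K^h$ inputs, and $m$ grows exponentially in $h$, so Fact 2.2 applies. The original protocol therefore uses
$$\Omega\big(D^{-\beta h}\,m\,(D/32)^h\big)=\Omega_d\Big(n^{(1+2\gamma-3\beta-5/d)/(1+\beta)}\Big)$$
bits. The exponent tends to $1+2\gamma$ as $d\to\infty$. Choosing $d$ so that it exceeds $1+2\gamma-\delta$ completes the proof. ∎

## E Upper bounds and regret bounds

*Proof of the upper bounds in Theorem 3.1.* Both are standard. For the second, the players exchange their matrices rounded to within $\varepsilon/2$ and compute the same exact CE of the rounded game.

For the first, each player runs the algorithm of [BM07], which has swap regret $O(\sqrt{nT\log n})$ against every sequence of losses in $[0,1]^n$. In each round she announces a sampled action, and then feeds her algorithm the loss vector of the opponent's announced action.

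For each fixed swap function, replacing her mixed strategies by her sampled actions changes the regret by a martingale with bounded increments. Azuma's inequality and a union bound over the $2n^n$ swap functions show that the empirical distribution is an $O(\sqrt{n\log n/T})$-CE. This holds with probability at least $2/3$, and the same bound holds for the expected error. Take $T=O(n\varepsilon^{-2}\log n)$, at a cost of $O(\log n)$ bits per round. To sample, output the profile of a uniformly random round. ∎

*Proof of Corollary 3.2.* Suppose both expected swap regrets are at most $R$ in every game. Run the dynamics, choose a round uniformly using public randomness, and let each player sample from her mixed strategy in that round. The expected gain from any fixed swap is at most $R/T$. This samples an $(R/T)$-CE using $n^{c+o(1)}$ bits.

By Theorem 3.1, for each fixed $\gamma\in((c-1)/2,\,1/2]$ and all large $n$, we must have $R/T>n^{-\gamma}$. Letting $\gamma$ decrease to $(c-1)/2$ gives $R\ge n^{-o(1)}\sqrt{nT}$. ∎
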